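# On finiteness of breakpoints in continuous linear programs with time-varying matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study separated continuous linear programs whose data, including both constraint matrices, are piecewise analytic functions of time. The kernel of the integral constraint is assumed to depend only on the variable of integration, and its right hand side is assumed continuous. We prove that if such a problem has an essentially bounded optimal solution, then it has a piecewise analytic one, with finitely many breakpoints. No constraint qualification or nondegeneracy condition is needed. For constant matrices, existence of piecewise analytic optimal solutions is a theorem of Pullan. If in addition the Lagrangian dual is solvable and there is no duality gap, then the dual also has a piecewise analytic optimal solution. The main step is to show that time splits into finitely many intervals on each of which every integral constraint is either active throughout or has a constant multiplier. Examples show that solvability of the dual cannot be taken for granted, and that finiteness fails for kernels depending on both time variables.

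**Key words:** Continuous linear programming, Lagrangian duality, complementarity, state constraints, piecewise analytic solutions, chattering.

**AMS subject classification:** 49N15, 49N60, 90C05, 90C48

## 1 Introduction

The subject of this paper is the form of optimal solutions of the separated continuous linear program

$$
\begin{array}{lll}
\operatorname*{Min}\limits_{u\in L_\infty[0,1]^m} & \int_0^1 c(t)\cdot u(t)\,dt & \\
\text{subject to} & \int_0^t M(s)u(s)\,ds\ge a(t), & t\in[0,1],\\
& H(t)u(t)\ge b(t),\quad u(t)\ge 0, & \text{a.e. } t\in[0,1],
\end{array}\tag{1.1}
$$

which we denote by $(CLP)$, and of its Lagrangian dual $(CLP')$. A function on a compact interval is called *piecewise analytic* if the interval has a finite partition such that, inside each piece, the function agrees with a function analytic on a neighborhood of the closed piece. Our assumption on the data is the following.

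**(A)** The entries of $M,H,a,b,c$ are piecewise analytic, and $a$ is continuous.

Continuous linear programming goes back to Bellman [4], and the separated form is treated at length by Anderson and Nash [2]. A basic question is whether the optimum can be attained with finitely many breakpoints. When it can, a solution is described by a finite sequence of regimes, as an exact simplex-type method requires.

For *constant* matrices $M$ and $H$ the answer is known. The early results of Anderson, Nash and Perold [3] were followed by the theorem of Pullan [7], which gives a piecewise analytic optimal solution when $a,b,c$ are as in (A) and the feasible set is nonempty and bounded. Pullan [8] then proved strong duality for such data. The algorithms of Luo and Bertsimas [6], Weiss [13], and Shindin and Weiss [12] also concern constant matrices.

Time-varying matrices arise as soon as the service rates, yields or routing proportions of a fluid network change with time. Shapiro [11] showed that the question of the duality gap can be treated in that generality by conjugate duality, and Ahmadi and El Khadir [1] studied approximation by polynomial solutions. These results do not determine the form of an exact solution, and as far as we know the finiteness question has remained open. When $M$ is constant, a control can be averaged or rearranged on an interval without changing the state at the end of that interval. This is lost when $M$ varies. Moreover, multipliers may then be unbounded.

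We prove the following under assumption (A).

1. For every feasible point of $(CLP)$ there is a piecewise analytic feasible point with the same objective value. In particular, if $(CLP)$ is solvable, then it has a piecewise analytic optimal solution (theorem 5.1).
2. If $(CLP)$ and $(CLP')$ are solvable and have the same value, then $(CLP')$ has a piecewise analytic optimal solution (theorem 5.2).

The first statement is false for the general kernels $M(s,t)$ of [11], already for $M(s,t)=(t-s)G$ with a constant matrix $G$ (example 5.2). We do not obtain a bound on the number of breakpoints.

Both results rest on a property of multipliers (theorem 3.1): if the multiplier of a constraint changes arbitrarily soon after a given time, then that constraint is active on a whole interval after that time. To prove this we compare the integral of the Hamiltonian along the multiplier with its integral along other monotone curves. The argument was suggested by the comparison with homogeneous competitors in G. S. Weiss's work on the obstacle problem [14]. Our problem has no scaling symmetry, and we use instead the ordering of meromorphic germs.

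Section 2 sets up an abstract framework and gives a growth estimate. Multipliers are studied in section 3, and piecewise analytic trajectories are constructed in section 4. Section 5 applies these results to $(CLP)$ and its dual.

Inequalities between vectors are componentwise, $\mathbf 1$ is the vector of ones, and "ri" denotes relative interior. "Near $0$" means on some interval $(0,\varepsilon)$.

## 2 Polyhedral differential inclusions

Let $\mathcal K$ be the field of germs at $0$ of real meromorphic functions, ordered by declaring $f>0$ if $f(t)>0$ near $0$. The *order* of a nonzero germ is the exponent of its leading term. Every germ is monotone near $0$, and a nonconstant germ has nonzero derivative there. A germ which is bounded, or just integrable, is analytic at $0$. The Farkas lemma and linear programming duality hold over $\mathcal K$, as they do over every ordered field.

A multifunction $C$ from $[T_0,T_1]$ to $\mathbb R^N$ is called a *piecewise analytic polytope* if, for all but finitely many $t$, the set $C(t)$ is the convex hull of finitely many piecewise analytic functions $v^j(t)$, its *generators*.

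Suppose that a uniformly bounded family of polyhedra is described by linear inequalities with piecewise analytic coefficients and is nonempty for almost every $t$. Then it is a piecewise analytic polytope. Indeed, its vertices are quotients of analytic functions by Cramer's rule. The signs which decide whether a basis is nonsingular and feasible change finitely often, and boundedness excludes poles. For the same reason, without the nonemptiness assumption the family is either empty near a given point (on a given side) or has analytic generators there. Applying this to the convex weights, we see that the class is preserved by almost everywhere nonempty intersections with half spaces and hyperplanes. It is also preserved by linear maps and by passing to the face exposed by a fixed vector.

A *trajectory* is a Lipschitz function $y$ with $y'(t)\in C(t)$ a.e. We write $y=(x,z)$, where $x$ consists of the first $n$ coordinates, and call the trajectory *feasible* if $x(t)\ge0$ for all $t$. Put
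$$\sigma(t,p):=\max\{p\cdot v: v\in C(t)\}.$$
A *multiplier* of a feasible trajectory $y$ is a function $p:(T_0,T_1)\to\mathbb R^N$ with the following properties.

**(M1)** For $i>n$ the function $p_i$ is constant. For $i\le n$ it is nonincreasing, and is locally constant on $\{t:x_i(t)>0\}$.

**(M2)** $p(t)\cdot y'(t)=\sigma(t,p(t))$ for a.e. $t$.

We allow $p$ to be unbounded at the ends of the interval. By (M1) the measures $x_i\,dp_i$ vanish. Hence $p\cdot y$ is locally Lipschitz and
$$(p\cdot y)'(t)=\sigma(t,p(t))\quad\text{a.e.}\tag{2.1}$$

These notions are invariant under the *time reversal* which replaces $y(t),C(t),p(t)$ by $y(-t),-C(-t),-p(-t)$. Local statements therefore need to be proved only to the right of a point, which we take to be $0$.

We pass from local to global statements by the following *covering argument*. Let a number $\delta(\tau)>0$ be given for each $\tau\in[T_0,T_1]$, and let $S$ be a set of full measure. Then there is a finite partition in which each piece has one endpoint $\tau$ and its other endpoint in $S$, at distance less than $\delta(\tau)$ from $\tau$. To see this, shrink the intervals $(\tau-\delta(\tau),\tau+\delta(\tau))$ so that $T_0$ and $T_1$ belong only to their own intervals, and take a minimal finite subcover. Between each two consecutive centers choose a point of $S$ in the overlap.

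Our first result says that feasible trajectories cannot leave the vertex of the orthant much faster than one fixed monotone trajectory.

**Lemma 2.1** *Let $T_0=0$, and suppose that there is a feasible trajectory with $x(0)=0$. Then there is a function $\bar v$, analytic at $0$, with $\bar v(t)\in C(t)$ and $\bar v_i(t)\ge0$, $i\le n$, near $0$, such that every feasible trajectory with $x(0)=0$ satisfies*
$$x_i(t)=O\big(t\,\bar v_i(t)\big)\quad\text{as } t\downarrow0,\qquad i\le n.\tag{2.2}$$

**Proof.** We can assume $n\ge1$. Regard $C$ as a polytope in $\mathcal K^N$, and let vectors $\lambda\in\mathcal K^n$ act on the first $n$ coordinates. We first show that if $\kappa\ge0$ is real and every $\lambda_i$ is either zero or at least $1$, then
$$\lambda\cdot v\le\kappa\ \text{ for all } v\in C\quad\Longrightarrow\quad \lambda(t)\cdot x(t)\le2\kappa t\ \text{ near } 0.\tag{2.3}$$

Let $-k_i\le0$ be the order of a nonzero $\lambda_i$. Multiply $\lambda$ by $1-Lt$, with $L>0$ so large that all functions $t^{k_i}\lambda_i$ become nonincreasing near $0$. The inequality $\lambda\cdot v\le\kappa$ is preserved. Put $W:=\lambda\cdot x\ge0$.

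We claim that $t^kW\to0$ for every integer $k\ge0$. This is clear for large $k$. Suppose that it holds for $k+1$. Each function $t^{k+1}\lambda_i$ is either nonincreasing (if $k_i\ge k+1$) or analytic at $0$. Since $0\le x=O(t)$, we obtain $(t^{k+1}W)'\le O(t)$. Thus $t^{k+1}W=O(t^2)$, and the claim holds for $k$. In particular $W(0+)=0$. As all $\lambda_i$ are nonincreasing, $W'\le\kappa$, and (2.3) follows.

Let $P:=\{v\in C:v_i\ge0,\ i\le n\}$. If $P$ were empty, there would be $\lambda\ge0$ with $\lambda\cdot v<0$ on $C$. After scaling $\lambda$, (2.3) with $\kappa=0$ would give $x_i=0$ near $0$ whenever $\lambda_i\neq0$. Then $\lambda\cdot x'=0$ a.e., a contradiction.

Let $m_i$ be the maximum of $v_i$ over $P$. By duality there is $\lambda^i\ge0$ with $\lambda^i_i\ge1$ and $\lambda^i\cdot v\le m_i$ on $C$. If $m_i=0$, then (2.3), applied to a multiple of $\lambda^i$, gives $x_i=0$ near $0$. Now take a real $K>\max_i m_i$ and put
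$$\lambda:=\sum_{m_i=0}\lambda^i+K\sum_{m_i>0}\lambda^i/m_i.$$
All components of $\lambda$ are at least $1$, and $\lambda\cdot v\le nK$ on $C$. By (2.3), $x_i\le2nt\,m_i$. Let $\bar v$ be the average of $n$ points of $P$ at which the maxima $m_i$ are attained. Then $\bar v_i\ge m_i/n$, and (2.2) follows. ∎

## 3 Structure of multipliers

This section is devoted to the proof of the following result.

**Theorem 3.1** *Let $C$ be a piecewise analytic polytope, $y$ a feasible trajectory, and $p$ a multiplier of $y$. Then there is a finite partition of $[T_0,T_1]$ such that, in the interior of each piece and for each $i\le n$, either $p_i$ is constant or $x_i$ is identically zero.*

By time reversal and the covering argument, it suffices to prove this alternative on some interval $(0,\varepsilon)$. Let $I$ be the set of indices for which it fails on every such interval, and suppose that $I\ne\emptyset$. For $i\in I$ we have $x_i(0)=0$ and $p_i(t)<p_i(0+)$ for $t>0$. Split $I$ into $I_0$ and $I_\infty$ according to whether $p_i(0+)$ is finite or infinite.

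We first eliminate the other coordinates. If $x_i=0$ near $0$, intersect $C(t)$ with the hyperplane $v_i=0$ and set $p_i=0$. This preserves (M2). Now all $p_i$ with $i\notin I$ are constant near $0$. Let $p^0$ have the components $p_i(0+)$ for $i\notin I_\infty$, and $0$ for $i\in I_\infty$. Replace $y$ by $(x_I,\ p^0\cdot(y-y(0)))$, replace $C$ by its corresponding linear image, and replace the multiplier by $((p-p^0)_I,1)$. After renaming, we are in the following situation.

**(B)** The trajectory $(x,z)$ takes values in $\mathbb R^n\times\mathbb R$ and starts at the origin. No $x_i$ vanishes identically near $0$. The multiplier is $(p,1)$, where $p_i<0=p_i(0+)$ for $i\in I_0$, $p_i(0+)=+\infty$ for $i\in I_\infty$, and $I_0\cup I_\infty=\{1,\dots,n\}\neq\emptyset$.

We shall reach a contradiction by showing that $x=0$ near $0$. Write points of $C(t)$ as $(v,\gamma)$, and define
$$\Phi(t,q):=\max_{(v,\gamma)\in C(t)}(\gamma+q\cdot v),\qquad h(t):=\Phi(t,p(t)),\qquad E(t):=z(t)+p(t)\cdot x(t).$$
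For $0<\rho\le1$ let
$$Q_\rho:=\{q\in\mathbb R^n:\ -\rho\le q_i\le0\ \ (i\in I_0),\quad q_i\ge1/\rho\ \ (i\in I_\infty)\}.$$
For each $\rho$ we have $p(t)\in Q_\rho$ near $0$.

The functions $\bar v_i$ of lemma 2.1 are positive near $0$, by (B). Hence there is a constant $K$ such that, for small $t>0$ and all $q\in Q_1$,
$$\sum_{i\in I_\infty}q_i\bar v_i(t)\le\Phi(t,q)+K,\qquad -Kt\le q\cdot x(t)\le Kt\,\big(\Phi(t,q)+K\big).\tag{3.1}$$
Thus $h\ge-K$ and $E\ge-O(t)$. Since $E'=h$ by (2.1), the function $h$ is integrable near $0$. It follows that $\liminf_{t\downarrow0}th(t)=0$, and (3.1) gives $E(0+)=0$. Therefore
$$E(t)=\int_0^th(s)\,ds.\tag{3.2}$$

A monotone curve which passes through $q$ at some time must lie above $q$ at earlier times. This leads us to consider, for $q\in Q_1$,
$$\Psi(t,q):=\min\{\Phi(t,q'):q'\in Q_1,\ q'\ge q\}.$$
The minimum is attained, by (3.1). If $q\in Q_\rho$, then all these $q'$ belong to $Q_\rho$. By the minimax theorem,
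$$\Psi(t,q)=\max\{\gamma+q\cdot v^+:(v,\gamma)\in C(t),\ v_i\ge0\ \ (i\in I_\infty)\},$$
where $v^+$ is the positive part of $v$. The maximized function is linear on each orthant. Taking the vertices of the intersections with the orthants, we obtain near $0$ a finite representation
$$\Psi(t,q)=\max_j\varphi_j(t,q),\qquad\varphi_j(t,q)=\gamma_j(t)+q\cdot w^j(t),\tag{3.3}$$
where $\gamma_j$ and $w^j\ge0$ are analytic at $0$. From now on all times are so small that the generators of $C$ are analytic, $\bar v_i>0$ for all $i$, and (3.1)–(3.3) hold.

We call a bounded continuous function $f$ on $(0,r]$ a *barrier* for $Q_\rho$ if
$$\Psi(t,q)\le f(t)\ \Longrightarrow\ \Psi(s,q)\le f(s)\qquad\text{for all } 0<s<t\le r,\ q\in Q_\rho.$$

**Lemma 3.1** *Let $f$ be a barrier for $Q_\rho$. If $0<t\le r$, $q\in Q_\rho$ and $\Psi(t,q)\le f(t)$, then*
$$z(t)+q\cdot x(t)\le\int_0^tf(s)\,ds.$$

**Proof.** Take a grid $0<\varepsilon=t_0<\dots<t_l=t$. Using the definition of $\Psi$ and the barrier property, we can choose successively, starting at $t_l$, vectors
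$$q\le q^l\le q^{l-1}\le\dots\le q^0\quad\text{in } Q_\rho,\qquad\text{with }\ \Phi(t_k,q^k)\le f(t_k).$$
For fixed $\varepsilon$ these vectors are bounded independently of the grid, by (3.1). So $z'+q^k\cdot x'\le f+o(1)$ a.e. on $[t_k,t_{k+1}]$, uniformly as the mesh tends to zero. Since $x\ge0$, summation by parts gives
$$\sum_{k<l}q^k\cdot\big(x(t_{k+1})-x(t_k)\big)\ge q\cdot x(t)-q^0\cdot x(\varepsilon).$$
By (3.1), $q^0\cdot x(\varepsilon)\le K\varepsilon(f(\varepsilon)+K)$. Consequently
$$z(t)-z(\varepsilon)+q\cdot x(t)\le\int_\varepsilon^tf(s)\,ds+K\varepsilon\big(f(\varepsilon)+K\big),$$
and it remains to let $\varepsilon\downarrow0$. ∎

Our aim is to find a barrier which meets $h$ at some time $r$ and lies below $h$ near $0$. Nothing is known yet about the regularity of $h$, so we work with the set
$$\mathcal G:=\{g\in\mathcal K:\ g\le h\text{ near } 0\}.$$
If $g\in\mathcal G$, then every smaller germ is in $\mathcal G$. The constant $-K$ belongs to $\mathcal G$, and $1/t$ does not. The next lemma provides, for each $\varphi_j$ separately, a family of curves $g+\lambda\omega$ which have the barrier property and end up in $\mathcal G$.

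**Lemma 3.2** *Let $\varphi(t,q)=\gamma(t)+q\cdot w(t)$ be one of the functions in* (3.3). *Then at least one of the following holds.*

(a) *$\gamma\in\mathcal G$, and $w_i=0$ for all $i\in I_\infty$. In that case $\varphi(t,q)\le\gamma(t)$ on $Q_1$.*

(b) *There are $g,\omega\in\mathcal K$, with $\omega>0$, and $\beta\in\{0,+\infty\}$ such that:*

- *$g+\lambda\omega\in\mathcal G$ for all real $\lambda<\beta$, and $g\notin\mathcal G$ if $\beta=0$;*
- *for all sufficiently small $\rho$ and all $q\in Q_\rho$, the function $(\varphi(\cdot,q)-g)/\omega$ is nondecreasing on $(0,\rho]$.*

**Proof.** Suppose that (a) fails. Let $k_\infty$ be the least order of a nonzero $w_i$ with $i\in I_\infty$, and let $k_\infty=\infty$ if there is none. Below, $L$ is a sufficiently large constant, fixed before $\rho$.

*Case 1: $k_\infty<\infty$, and $\gamma+\lambda t^{k_\infty}\in\mathcal G$ for all real $\lambda$.* Take $g=\gamma$, $\omega=t^{k_\infty}(1-Lt)$ and $\beta=\infty$. The first property in (b) is clear. For the second, consider the terms $q_iw_i/\omega$.

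If $w_i$ has order less than $k_\infty$, then $q_i\le0$ and $w_i/\omega$ is decreasing, so the term is nondecreasing. The remaining terms with $i\in I_0$ have derivative $O(\rho)$. The terms with $i\in I_\infty$ are nondecreasing. Those among them for which $w_i$ has order $k_\infty$ have, by the choice of $L$, derivative at least a positive multiple of $1/\rho$. So the sum is nondecreasing for small $\rho$.

*Case 2: otherwise.* Let $k_0\ge0$ be an integer exceeding the orders of all nonzero $w_i$. Let $k$ be the largest integer less than $\min\{k_\infty,k_0\}$ such that $\gamma-\lambda t^k\in\mathcal G$ for all $\lambda>0$. Such an integer exists, since $-1$ qualifies. We choose a real $\alpha$ with $g:=\gamma+\alpha t^{k+1}\notin\mathcal G$ as follows.

- (i) If $k+1=k_\infty$, such an $\alpha$ exists because we are not in case 1.
- (ii) If $k+1<\min\{k_\infty,k_0\}$, we can take $\alpha<0$, by maximality of $k$.
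- (iii) If $k+1=k_0$, then $k_\infty=\infty$. Since (a) fails, we can take $\alpha=0$.

Put $\omega=t^k(1+Lt)$ and $\beta=0$. For $\lambda<0$ we have $g+\lambda\omega\le\gamma+\lambda t^k/2$ near $0$, so that $g+\lambda\omega\in\mathcal G$. Further,
$$\frac{\varphi-g}{\omega}=\sum_i\frac{q_iw_i}{\omega}-\frac{\alpha t}{1+Lt}.$$
If $w_i$ has order at most $k$, then $q_i\le0$ and $w_i/\omega$ is decreasing, so its term is nondecreasing. In subcase (iii) there are no other terms.

If $w_i$ has order greater than $k$, then its term is nondecreasing for $i\in I_\infty$, and has derivative $O(\rho)$ for $i\in I_0$. In subcase (ii) the last term has derivative at least $|\alpha|/2$, which dominates these $O(\rho)$ contributions. In subcase (i) some term with $i\in I_\infty$ has derivative at least a positive multiple of $1/\rho$. This dominates both the $O(\rho)$ contributions and the derivative of the last term. ∎

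**Proof of theorem 3.1.** *Step 1: construction of a barrier.* Assign to each $\varphi_j$ one of the types (a), (b) of lemma 3.2. Type (b) gives a triple $(g_j,\omega_j,\beta_j)$. To make sure that the list of triples is nonempty, add the triple $(t^{-1},t^{-2},0)$, which has the first property in (b). Fix $\rho$ so small that the second property holds for all $\varphi_j$ of type (b).

For a function $f$ put
$$\lambda_j[f]:=\frac{f-g_j}{\omega_j},\qquad \Theta_j(t,\xi):=g_j'(t)+\frac{\omega_j'(t)}{\omega_j(t)}\big(\xi-g_j(t)\big).$$
For locally Lipschitz $f$, the function $\lambda_j[f]$ is nonincreasing iff $f'\le\Theta_j(t,f)$ a.e.

We shall use the following observation twice. Suppose that a germ $f$ is not smaller than any element of $\mathcal G$, and that $f\le g_j$ if $\beta_j=0$. Then $\lambda_j[f]$ tends to $\beta_j$ from below as $t\downarrow0$. Hence, near $0$,
$$\lambda_j[f]'\le0,\quad\text{with strict inequality unless } f=g_j.\tag{3.4}$$

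Each difference $\Theta_j-\Theta_{j'}$ is affine in $\xi$, with coefficients in $\mathcal K$. If it depends on $\xi$, it has one root in $\mathcal K$. Define two germs:

- $g_-$ is the largest among $-K$, the germs $\gamma_j$ of type (a), and the roots belonging to $\mathcal G$;
- $g_+$ is the smallest among the germs $g_j$ with $\beta_j=0$ and the roots not belonging to $\mathcal G$.

Then $g_-\in\mathcal G$ and $g_+\notin\mathcal G$. No difference changes sign in the strip between them. So there is an index, denoted by $*$, such that for small $t$
$$\Theta_*(t,\xi)\le\Theta_j(t,\xi)\quad\text{for all } j\text{ and all }\xi\in[g_-(t),g_+(t)].\tag{3.5}$$

Choose $r_0\le\rho$ so that the following hold on $(0,r_0]$: all the above relations between germs, $p(t)\in Q_\rho$, $h\ge g_-$, the function $\lambda_*[g_-]$ is monotone, and $\lambda_*[g_+]$ is nonincreasing. The last is possible by (3.4). Since $g_+\notin\mathcal G$, there is $r\in(0,r_0]$ with $h(r)<g_+(r)$. Put
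$$\lambda:=\lambda_*[h](r),\qquad f:=\max\{g_*+\lambda\omega_*,\ g_-\}\quad\text{on }(0,r].$$

Then $f(r)=h(r)$. Also $\lambda<\beta_*$, so the germ of $f$ belongs to $\mathcal G$. This germ lies between $-K$ and the integrable function $h$, and hence $f$ is bounded. Since $\lambda_*[g_+]$ is nonincreasing and exceeds $\lambda$ at $r$, we have $g_-\le f\le g_+$ on $(0,r]$.

The function $\lambda_*[f]=\max\{\lambda,\lambda_*[g_-]\}$ is nonincreasing. This is clear if $\lambda_*[g_-]$ is nonincreasing. Otherwise $\lambda_*[g_-]\le\lambda_*[g_-](r)\le\lambda$, and the function is constant. By (3.5), every $\lambda_j[f]$ is then nonincreasing on $(0,r]$.

Now let $q\in Q_\rho$, $\Psi(t,q)\le f(t)$ and $0<s<t\le r$. For $\varphi_j$ of type (b) we obtain
$$\varphi_j(s,q)\le g_j(s)+\lambda_j[f](t)\,\omega_j(s)=f(s)-\big(\lambda_j[f](s)-\lambda_j[f](t)\big)\omega_j(s)\le f(s).\tag{3.6}$$
For $\varphi_j$ of type (a) we have $\varphi_j(s,\cdot)\le\gamma_j(s)\le f(s)$ on all of $Q_\rho$. Thus $f$ is a barrier.

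*Step 2: $h$ coincides with the barrier near $0$.* Let $F(t):=\int_0^tf(s)\,ds$. Since $\Psi(t,p(t))\le h(t)$, lemma 3.1 shows that $h(t)\le f(t)$ implies $E(t)\le F(t)$. In particular $E(r)\le F(r)$. It also follows, by (3.2), that $E-F$ is increasing wherever it is positive. Therefore $E\le F$ on $(0,r]$.

On the other hand $f\le h$ near $0$. We conclude that, near $0$, $E=F$ and $h=f$ a.e. In particular the germ of $f$ is the largest element of $\mathcal G$. By (3.4), $\lambda_j[f]'<0$ near $0$ for every triple.

*Step 3: $x$ vanishes.* Let $t>0$ be a small continuity point of $p$ with $h(t)=f(t)$. Apply (3.6) with $q=p(t)$. For $s<t$ close to $t$, the difference $f(s)-\varphi_j(s,p(t))$ is at least a positive multiple of $t-s$, for every $\varphi_j$ of type (b). Recall that $p_i(t)<0$ for $i\in I_0$. Hence, for a small $\kappa>0$ and all such $s$, the vector
$$q_s:=p(t)+\kappa(t-s)\mathbf 1$$
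belongs to $Q_\rho$ and satisfies $\Psi(s,q_s)\le f(s)$. Lemma 3.1 gives $z(s)+q_s\cdot x(s)\le F(s)=E(s)$, that is,
$$\kappa(t-s)\sum_ix_i(s)\le\big(p(s)-p(t)\big)\cdot x(s).$$
If $x_i(t)>0$, then $p_i$ is constant around $t$. If $x_i(t)=0$, then $x_i(s)=O(t-s)$ and $p_i(s)\to p_i(t)$. So the right hand side is $o(t-s)$ as $s\uparrow t$, and $x(t)=0$. This holds for almost every small $t$, which contradicts (B). ∎

## 4 Piecewise analytic trajectories

We call a trajectory *regular* if its derivative is piecewise analytic. Theorem 3.1 alone does not give regular trajectories. A feasible trajectory need not have a nontrivial multiplier, and a multiplier need not determine the trajectory. The following lemma provides the alternative that we need.

**Lemma 4.1** *Let $C$ have analytic generators on $[0,s]$, and fix an initial point with $x(0)=0$. Let $\bar v(t)\in C(t)$ be analytic on $[0,s]$, with $\bar v_i>0$ on $(0,s]$ for $i\le n$. Suppose that every feasible trajectory from the initial point satisfies* (2.2), *and let $R$ be the set of endpoints $y(s)$ of these trajectories. Then:*

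(i) *Every point of $\operatorname{ri}R$ is the endpoint of a regular feasible trajectory.*

(ii) *If the endpoint of a feasible trajectory $y$ maximizes a linear functional $\xi$ over $R$, then $y$ has a multiplier of the form $p(t)=\xi+\mu((t,s])$. Here $\mu_i=0$ for $i>n$, and for $i\le n$ the component $\mu_i$ is a nonnegative, locally finite measure on $(0,s]$ carried by the zeros of $x_i$.*

**Proof.** (i) The endpoints of regular feasible trajectories form a convex set, so it suffices to show that they are dense in $R$. Let $y$ be feasible, and choose $K>0$ with $x_i(t)\le Kt\bar v_i(t)$ on $(0,s]$. For $\varepsilon>0$ put $\theta(t):=\min\{1,(\varepsilon/t)^{1/K}\}$, and define a trajectory by
$$\tilde y'=(1-\theta)y'+\theta\bar v.$$
It is analytic and feasible on $[0,\varepsilon]$. For $t\ge\varepsilon$, integration by parts gives
$$\tilde x_i(t)=\int_0^\varepsilon\bar v_i\,d\tau+\int_\varepsilon^t\theta\Big(\bar v_i-\frac{x_i}{K\tau}\Big)d\tau+(1-\theta(t))x_i(t)\ge\int_0^\varepsilon\bar v_i\,d\tau>0.$$
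Moreover $\tilde y\to y$ uniformly as $\varepsilon\downarrow0$.

On $[\varepsilon,s]$ write $\tilde y'$ as a convex combination of the generators with measurable weights, and approximate the weights in $L_1$ by step functions with values in the simplex. This produces regular trajectories uniformly close to $\tilde y$. They are feasible by the above estimate.

(ii) Let $m_\varepsilon$ be the maximum of $\xi\cdot\tilde y(s)$ over trajectories from the initial point which satisfy $\tilde x\ge0$ on $[\varepsilon,s]$ only. The set of all trajectories from that point is convex and compact in the uniform norm, so $m_\varepsilon\downarrow\xi\cdot y(s)$ as $\varepsilon\downarrow0$.

The trajectory $\bar y$ with derivative $\bar v$ is a Slater point of the relaxed problem. By the Lagrange multiplier theorem (e.g., [5, section 8.3]), there are finite nonnegative measures $\mu_i^\varepsilon$ on $[\varepsilon,s]$, $i\le n$, such that $m_\varepsilon$ is the maximum of $\xi\cdot\tilde y(s)+\int\tilde x\cdot d\mu^\varepsilon$ over all trajectories from the initial point. With $p^\varepsilon(t):=\xi+\mu^\varepsilon((t,s])$, this maximum equals $\xi\cdot y(0)+\int_0^s\sigma(t,p^\varepsilon(t))\,dt$. Substituting $\bar y$ and $y$, we obtain
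$$\int\bar x\cdot d\mu^\varepsilon\le m_\varepsilon-\xi\cdot\bar y(s),$$
$$\int x\cdot d\mu^\varepsilon+\int_0^s\big(\sigma(t,p^\varepsilon)-p^\varepsilon\cdot y'\big)dt=m_\varepsilon-\xi\cdot y(s).$$

By the first relation, the measures $\mu^\varepsilon$ are uniformly bounded on compact subsets of $(0,s]$. Along a subsequence they converge vaguely to some $\mu$, and $p^\varepsilon\to p$ a.e. Both integrands in the second relation are nonnegative, and its right hand side tends to zero. Hence $\int x\cdot d\mu=0$, and (M2) follows by Fatou's lemma. ∎

**Theorem 4.1** *Let $C$ be a piecewise analytic polytope. For every feasible trajectory there is a regular feasible trajectory with the same initial and final points.*

**Proof.** We use induction on a number $d$ such that $\dim C(t)\le d$ for all but finitely many $t$. The case $d=0$ is trivial.

Let $y$ be feasible. Say that $y$ is *replaceable* on a subinterval if the assertion holds for its restriction to that subinterval. By time reversal and the covering argument, it suffices to find $r_0>0$ such that $y$ is replaceable on $[0,r]$ for every $r\le r_0$.

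*Step 1: preliminary reductions.* Take $r_0$ so small that the generators are analytic on $[0,r_0]$. A constraint with $x_i(0)>0$ holds on a short interval along every trajectory from $y(0)$, and we discard it. We also discard a constraint if $v_i$ vanishes on $C(t)$ for all small $t$.

Suppose that one of the remaining $x_i$ vanishes identically near $0$. Then we can intersect $C(t)$ with the hyperplane $v_i=0$. This lowers the dimension, and the induction hypothesis applies.

We can therefore assume that $x(0)=0$ and that no $x_i$ vanishes identically near $0$. Decreasing $r_0$, we have by lemma 2.1 an analytic selection $\bar v$ with $\bar v_i>0$ on $(0,r_0]$, $i\le n$, for which (2.2) holds.

We also need selections pointing in the opposite direction. For each $J\subset\{1,\dots,n\}$, the Farkas lemma over $\mathcal K$ gives one of two alternatives:

- there is $\hat v^J\in C$ with $\hat v_i^J<0$ for all $i\in J$;
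- there is a nonzero $\lambda\ge0$, supported on $J$, with $\lambda\cdot v\ge0$ on $C$.

Decrease $r_0$ so that these germs are analytic and satisfy the stated relations on $(0,r_0]$, and the nonzero $\lambda_i$ are positive there.

Let $J(t):=\{i:x_i(t)=0\}$. We claim that the first alternative holds for $J=J(t)$, for every $t\in(0,r_0]$. Otherwise $W:=\lambda\cdot x\ge0$ vanishes at $t$. On each interval $[\varepsilon,t]$ it satisfies $W'\ge\lambda'\cdot x\ge-K_\varepsilon W$ for some constant $K_\varepsilon$. Thus $W=0$ on $(0,t]$, and some $x_i$ vanishes near $0$, which was excluded.

*Step 2: separation.* Fix $r\le r_0$. Choose $s\in(0,r)$ so close to $r$ that every trajectory on $[s,r]$ ending at $y(r)$ has $x_i>0$ for $i\notin J(r)$. Let $R^+$ be the set of values at $s$ of feasible trajectories on $[0,s]$ starting at $y(0)$. Let $R^-$ be the set of values at $s$ of feasible trajectories on $[s,r]$ ending at $y(r)$. Both sets are convex and contain $y(s)$.

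Lemma 4.1 applies to $R^+$. After time reversal it also applies to $R^-$, with the constraints in $J(r)$ and the selection $-\hat v^{J(r)}$. Condition (2.2) is then automatic, since the relevant components of this selection are positive at $r$.

If $\operatorname{ri}R^+$ meets $\operatorname{ri}R^-$, then $y$ is replaceable on $[0,r]$ by lemma 4.1(i). Otherwise the two sets can be properly separated [10, Theorem 11.3]. That is, there is a functional $\xi$, not constant on $R^+\cup R^-$, which $y(s)$ maximizes over $R^+$ and minimizes over $R^-$. Lemma 4.1(ii) gives multipliers of the form
$$p(t)=\xi+\mu^+((t,s])\ \text{ for } t<s,\qquad p(t)=\xi-\mu^-([s,t))\ \text{ for } t>s.$$
With $p(s):=\xi$, they form a multiplier of $y$ on $(0,r)$.

*Step 3: the multiplier is nowhere trivial.* Let $V$ be the subspace of vectors $w$ such that $v\mapsto w\cdot v$ is constant on $C(t)$ for each $t\in(0,r)$. Since the separation is proper, $\xi\notin V$. We show that $p$ cannot be equal to a vector $w\in V$ on any subinterval.

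Suppose that it is, and let $t_1$ be an interior point of that subinterval. Then $\tilde p:=p-w$ is also a multiplier. Its last $N-n$ components vanish, and it is nonnegative before $t_1$ and nonpositive after $t_1$. For $t<t_1$ we have by (2.1)
$$0\ge-\tilde p(t)\cdot y(t)=\int_t^{t_1}\sigma(\tau,\tilde p)\,d\tau\ge\int_t^{t_1}\tilde p\cdot\bar v\,d\tau.$$
Hence $\tilde p=0$ on $(0,t_1)$.

Next let $t_2:=\sup\{t:\tilde p(t)=0\}$, and suppose that $t_2<r$. For $t$ slightly larger than $t_2$, the vector $\tilde p(t)$ is nonzero, nonpositive and, by (M1), supported on $J(t_2)$. Then
$$0\ge\tilde p(t)\cdot y(t)=\int_{t_2}^t\sigma(\tau,\tilde p)\,d\tau\ge\int_{t_2}^t\tilde p\cdot\hat v^{J(t_2)}\,d\tau>0,$$
which is impossible. So $p=w$ on all of $(0,r)$. This gives $\xi=w\in V$, a contradiction.

*Step 4: reduction of the dimension.* Apply theorem 3.1 to $p$ on $(0,r)$, and consider a piece of the resulting finite partition. There are two possibilities.

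If some $x_i$ vanishes on the piece, then $y'(t)$ lies a.e. in the section $C(t)\cap\{v_i=0\}$. This section has smaller dimension than $C(t)$, since $\bar v_i>0$.

Otherwise $p$ is a constant $w$ on the piece, and $y'(t)$ lies a.e. in the face of $C(t)$ exposed by $w$. By step 3, $w\notin V$. So for some pair of generators the analytic function $w\cdot(v^j-v^{j'})$ is not identically zero, and the face is proper for all but finitely many $t$.

In both cases $y$ is a feasible trajectory of a piecewise analytic polytope which is contained in $C$ and has dimension at most $d-1$. By the induction hypothesis $y$ is replaceable on each piece, and hence on $[0,r]$. ∎

## 5 Continuous linear programming

We return to problem (1.1). With a function $u$ we associate the slack
$$x(t):=\int_0^tM(s)u(s)\,ds-a(t).$$

**Theorem 5.1** *Suppose that assumption* (A) *holds. Then for every feasible point of $(CLP)$ there is a piecewise analytic feasible point with the same objective value. In particular, if $(CLP)$ has an optimal solution, for instance if its feasible set is nonempty and bounded, then it has a piecewise analytic optimal solution.*

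**Proof.** Let $u$ be feasible, and let $K\ge\|u\|_\infty$. Define
$$C(t):=\big\{\big(M(t)\nu-a'(t),\ c(t)\cdot\nu,\ \nu\big):\ H(t)\nu\ge b(t),\ 0\le\nu\le K\mathbf 1\big\}.\tag{5.1}$$
This is a piecewise analytic polytope, and
$$y(t):=\Big(x(t),\ \int_0^tc\cdot u\,ds,\ \int_0^tu\,ds\Big)$$
is a feasible trajectory. By theorem 4.1 there is a regular feasible trajectory with the same endpoints. The last $m$ components of its derivative form the required feasible point. Finally, a nonempty bounded feasible set is weak* compact, and so contains an optimal solution. ∎

Since no constraint qualification is assumed, the theorem covers equality constraints and two-sided bounds on the integrals.

Let us turn to duality. For a finite vector measure $\mu\ge0$ on $[0,1]$ put $p(t):=\mu((t,1])$. The Lagrangian dual $(CLP')$ of [11, section 5], where $\pi=-p$ is used as the variable, is
$$
\begin{array}{ll}
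\operatorname*{Max}\limits_{\mu\ge0,\ \eta\in L_1} & \int_{[0,1]}a\cdot d\mu+\int_0^1b\cdot\eta\,dt\\
\text{subject to} & \bar c(t):=c(t)-M(t)^Tp(t)-H(t)^T\eta(t)\ge0,\quad\eta(t)\ge0,\quad\text{a.e. } t\in[0,1].
\end{array}\tag{5.2}
$$
For feasible $u$ and $(\mu,\eta)$, Fubini's theorem shows that the primal objective value exceeds the dual one by
$$\int_{[0,1]}x\cdot d\mu+\int_0^1\eta\cdot(Hu-b)\,dt+\int_0^1\bar c\cdot u\,dt.\tag{5.3}$$
Thus they are both optimal, with equal values, iff the three nonnegative terms in (5.3) vanish. We say that $(\mu,\eta)$ is piecewise analytic if $p$ and $\eta$ are. In that case $\mu$ consists of finitely many atoms and a piecewise analytic density.

**Theorem 5.2** *Suppose that assumption* (A) *holds, that $(CLP)$ and $(CLP')$ both have optimal solutions, and that their optimal values are equal. Then:*

(i) *For every pair of optimal solutions $u$ and $(\mu,\eta)$, there is a finite partition of $[0,1]$ such that, in the interior of each piece and for each $i$, either $\mu_i$ or $x_i$ vanishes.*

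(ii) *The problem $(CLP')$ has a piecewise analytic optimal solution.*

**Proof.** Since the terms in (5.3) vanish, $(p,-1,0)$ is a multiplier of the trajectory of (5.1) associated with $u$. So (i) follows from theorem 3.1.

For (ii), take $u$ to be piecewise analytic, by theorem 5.1. By (5.2) and (5.3), a pair $(\mu,\eta)$, with $\mu\ge0$ and $\eta$ integrable, is optimal iff two conditions hold. Each $\mu_i$ is carried by the zeros of $x_i$, and $(p(t),\eta(t))\in D(t)$ a.e., where $D(t)$ is the polyhedron defined by
$$\eta\ge0,\qquad\bar c\ge0,\qquad\eta\cdot\big(H(t)u(t)-b(t)\big)=0,\qquad\bar c\cdot u(t)=0.$$
Its coefficients are piecewise analytic. Take an optimal pair, and let $S$ be the set of continuity points of $p$ at which $(p(t),\eta(t))\in D(t)$. This set has full measure.

We claim that for every $\tau\in[0,1]$ there is $\delta>0$ with the following property. Suppose that
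$$r\in S,\qquad0<|r-\tau|<\delta,\qquad|r-\tau|\,\|\eta(r)\|<\delta.\tag{5.4}$$
Then, between $\tau$ and $r$, the pair $(p,\eta)$ can be replaced by a pair analytic on the closed interval, preserving optimality and the one-sided limits of $p$ at both ends. Note that, since $\eta$ is integrable, points satisfying (5.4) exist arbitrarily close to $\tau$, on each available side and for every $\delta>0$.

Consider the right side, and shift $\tau$ to $0$. Put $q(t):=p(0+)-p(t)\ge0$, and let
$$P(t):=\{(q,e):\ 0\le(q,e)\le\mathbf 1,\ \ (p(0+)-q,\ e/t)\in D(t)\}.$$
This polytope is nonempty for arbitrarily small $t$. Hence near $0$ it has nonnegative analytic generators $\zeta^j(t)$. Call a generator *near* if $\zeta^j(0)=0$, and *far* otherwise. For $r$ as in (5.4), with $\delta$ small, write
$$(q(r),r\eta(r))=\sum_j\lambda_j\zeta^j(r)$$
as a convex combination. The left hand side is small, while the far generators are bounded away from zero. So we can assume that their total weight $\Lambda$ is at most $1/4$. Define
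$$(\tilde q(t),\tilde e(t)):=\frac{1-\Lambda t/r}{1-\Lambda}\sum_{\text{near}}\lambda_j\zeta^j(t)+\frac tr\sum_{\text{far}}\lambda_j\zeta^j(t).\tag{5.5}$$
This is an analytic selection of $P$. It vanishes at $0$, and $\tilde q(r)=q(r)$.

All terms in (5.5) are nondecreasing on $[0,r]$ if $\delta$ is small. Indeed, $t\zeta^j(t)$ is nondecreasing near $0$. Each nonzero coordinate of a near generator has logarithmic derivative at least $1/(2t)$, while that of $1-\Lambda t/r$ is at least $-1/(3t)$.

Thus $\tilde p:=p(0+)-\tilde q$ is nonincreasing, $\tilde\eta:=\tilde e/t$ is analytic, and $(\tilde p,\tilde\eta)\in D(t)$. For small $\delta$, each $x_i$ is either zero or positive throughout $(0,\delta)$. In the latter case $q_i(r)=0$, and hence $\tilde p_i$ is constant. So optimality is preserved. The left side is treated in the same way, with $q(t):=p(\tau-t)-p(\tau-)$. This proves the claim.

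We can assume that $\eta(t)$ is a vertex of least $\ell_1$ norm of the polyhedron $\{\eta:(p(t),\eta)\in D(t)\}$. This choice can be made measurably and preserves integrability. Since $p$ is bounded, Cramer's rule shows that $\eta$ is then bounded outside any neighborhood of a certain finite set. Apply the claim on both sides of each point of that set. This gives an optimal pair with bounded $\eta$.

For the new pair, the last condition in (5.4) holds whenever $r$ is close enough to $\tau$. The claim and the covering argument now give a piecewise analytic optimal pair. ∎

The assumptions of theorem 5.2 can be verified by conjugate duality. Suppose that $M$ is continuous and that the Slater condition holds. This means that there are $\bar u\ge0$ in $L_\infty$ and $\varepsilon>0$ such that the slack of $\bar u$ is positive on $[0,1]$ and $H\bar u\ge b+\varepsilon\mathbf 1$ a.e. By [11, Proposition 5.2] there is then no duality gap, and $(CLP')$ is solvable provided that the common value is finite. We obtain the following result.

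**Corollary 5.1** *Suppose that assumption* (A) *holds, $M$ is continuous, the feasible set of $(CLP)$ is bounded, and the Slater condition is satisfied. Then $(CLP)$ and $(CLP')$ have piecewise analytic optimal solutions and equal optimal values.*

For constant matrices, Pullan [8] obtained dual solvability without a Slater condition. The next example shows that this part of his theory does not extend. It also shows why unbounded multipliers had to be admitted in section 3.

**Example 5.1** Minimize $\int_0^1u\,dt$ subject to $\int_0^tsu(s)\,ds\ge t^2/2$ and $0\le u\le2$. For feasible $u$ we have $x=O(t^2)$, and
$$\int_0^1(u-1)\,dt=\int_0^1\frac{x'(t)}t\,dt=x(1)+\int_0^1\frac{x(t)}{t^2}\,dt\ge0.$$
So $u\equiv1$ is optimal. There is no duality gap, by [11, Propositions 5.3 and 5.4], since $H$ is constant and the pointwise constraints define a bounded set. By (5.3) a dual optimal solution would have $\eta=0$ and $p(t)=1/t$, which is impossible for a finite measure.

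Finally, theorem 5.1 fails if the kernel may depend on the upper limit of integration. Such kernels can describe state constraints of higher order, for which accumulation of junction times is a classical phenomenon (see Robbins [9]). The following instance can be checked by hand.

**Example 5.2** Let $u=(u_0,u_1,u_2)\ge0$ with $u_0+u_1+u_2=1$. With indices taken modulo $3$, impose the constraints
$$x_j(t):=\ell_j(t)+\int_0^t(t-s)\big(u_{j-2}-6u_{j-1}+8u_j\big)(s)\,ds\ge0,$$
where $\ell_0=1-4t$, $\ell_1=\tfrac12+t$ and $\ell_2=0$. Let $I_k:=[1-2^{-k},1-2^{-k-1})$ for $k\ge0$, and define $u^*$ by $u^*_k=1$ on $I_k$.

Along $u^*$, each $x_j$ is a succession of quadratic splines. Each spline has second derivative $1,-6,8$ on consecutive intervals of lengths $4\delta,2\delta,\delta$. Its values at the four knots are $0,8\delta^2,4\delta^2,0$, and its slopes there are $0,4\delta,-8\delta,0$. The functions $\ell_j$ supply the matching values and slopes at $t=0$. These splines are nonnegative, so $u^*$ is feasible. Also $x_k$ vanishes at the right end $T$ of $I_k$.

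Suppose that a feasible $u$ agrees with $u^*$ before $I_k$. Then
$$0\le x_k(T)=\int_{I_k}(T-s)\big(u_{k-2}-6u_{k-1}+8u_k-8\big)\,ds,$$
which forces $u_k=1$ a.e. on $I_k$. By induction, $u^*$ is the only feasible point. It has infinitely many jumps.
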